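# Finite-Length Bounds on Hypothesis Testing with Limited Memory: An Arithmetic Law for the Gap to Stein's Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a sub-exponentially vanishing Type I error restriction, the optimal Type II error exponent of a binary test converges to the Kullback–Leibler divergence. Finite-length bounds on this convergence assume a detector that can store a real number exactly. We determine the gap to the divergence for detectors with $S$ memory states, up to constant factors, simultaneously in $S$, the sample size $n$ and the Type I level. The answer is a single-letter expression in the characteristic function of the log-likelihood ratio. It shows that the cost of limited memory is governed by Diophantine approximation. For example, keeping the gap at the order $n^{-1/2}$ of Strassen's expansion takes order $n^{1/2}$ states for two coins, $n^{5/8+o(1)}$ states for almost every pair of ternary distributions, and order $n^{3/4}$ states for a Gaussian mean shift. The converse holds for arbitrary time-varying detectors, and a cumulative-sum test with integer scores matches it.

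**Index Terms:** Hypothesis testing, finite-length analysis, finite memory, error exponent, tandem networks, Diophantine approximation.

## I. Introduction

Binary hypothesis testing is the problem of deciding between
$$H_0: X_1^n\sim P^n\qquad\text{and}\qquad H_1: X_1^n\sim Q^n .$$
Here $P\neq Q$ are mutually absolutely continuous probabilities on an alphabet $\mathbb X$, which need not be finite. Write
$$Z=\log\frac{dP}{dQ},\qquad D=D(P\|Q)=\mathbb E_PZ,\qquad V=\operatorname{Var}_PZ .$$
A test that accepts $H_0$ on $\mathcal A\subseteq\mathbb X^n$ has Type I error $P^n(\mathcal A^c)$ and Type II error $Q^n(\mathcal A)$. Let $\beta_n(\epsilon)$ be the infimum of the Type II error when the Type I error is at most $\epsilon$. Its exponent is unaffected by a slowly vanishing restriction.

**Lemma 1** (Stein's lemma [2], and its extension [3]). *If $\mathbb X$ is finite, $\epsilon_n\le 1/4$ and $\log(1/\epsilon_n)=o(n)$, then $-\frac1n\log\beta_n(\epsilon_n)\to D$.*

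The optimal test thresholds the sum $\sum_iZ(X_i)$, which a digital detector cannot in general store exactly. An *$S$-state test* starts from a fixed state $M_0$, updates
$$M_t=f_t(M_{t-1},X_t)\in\{1,\dots,S\},\qquad t=1,\dots,n, \tag{1}$$
and decides from $M_n$. The measurable maps $f_t$ are arbitrary. Equivalently, $n$ sensors are arranged in tandem and each sends one of $S$ messages to the next. Let $\beta_n(\epsilon,S)$ be the infimum of the Type II error over such tests with Type I error at most $\epsilon$. We study the discrepancy
$$\Delta_n(\epsilon,S)\equiv D+\frac1n\log\beta_n(\epsilon,S). \tag{2}$$

### A. Finite-Length Context and Contribution

With unlimited memory and fixed $\epsilon<1/2$, Strassen [4] showed that the discrepancy is asymptotic to $\sqrt{V/n}\,\Phi^{-1}(1-\epsilon)$, where $\Phi$ is the standard normal distribution function. Espinosa, Silva and Piantanida treated vanishing restrictions.

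**Lemma 2** ([1]). *Let $\mathbb X$ be finite, let $\epsilon_n\to0$ sub-exponentially, and put $\delta_n=\max_x|Z(x)|\sqrt{2\log(1/\epsilon_n)/n}$. For all large $n$,*
$$D-\delta_n\le-\frac1n\log\beta_n(\epsilon_n)\le D+\delta_n+\frac1n\log\frac1{1-\epsilon_n-\delta_n}.$$

The aim of [1] is to judge how well $D$ describes a detector with finitely many samples. We answer the same question when the memory is finite too. Theorem 1 gives the order of $\Delta_n(\epsilon,S)$ for every $S$ and every Type I level from a constant down to an exponentially small one.

There are two main consequences. First, Stein's exponent is attained exactly when $S/\log(n/\epsilon_n)\to\infty$. Second, the speed of convergence depends on how well the values of $Z$ can be fitted to an arithmetic progression.

### B. Related Work

Model (1) goes back to Cover [5], who showed that a bounded number of states can drive both errors to zero. Hellman and Cover [6] found the limiting error of time-invariant machines, and [7] describes the structure of optimal finite-sample rules. For tandems with one-bit messages, Tay, Tsitsiklis and Win [8] proved that the Bayesian error decays sub-exponentially. Memory lower bounds are also known for testing nearly fair coins with constant error [9], [10], and for worst-case approximate counting [11]. See [12] for a survey. These works do not determine (2), and to our knowledge its dependence on arithmetic has not been observed before.

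Several ingredients of our proof have precedents.

- The test we construct is Page's cumulative-sum procedure [13] with rounded scores.
- The quantity $\Omega$ of Section III is a version of the essential least common denominator of Rudelson and Vershynin [14].
- Conditioning on a correct decision is a standard device in strong converses [15].
- The potential in Lemma 4 is similar in spirit to the area potential of [11].
- Potentials based on the mean distance between two independent copies, as in Lemma 5, appear in [16].
- Identity (19) is a known formula for the quadratic transport distance on the line [17].

### C. Notations and Organization

Logarithms are natural. The letters $c,C$ denote positive constants that depend only on the parameter $K$ in (3) and may change from line to line. Constants with subscripts are fixed. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants. Section II states the main result, Section III derives memory requirements from it, and Section IV proves it.

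## II. Main Result

We assume that, for some $K<\infty$,
$$\mathbb E_P\,e^{|Z|/K}\le2\qquad\text{and}\qquad V\ge1/K. \tag{3}$$
Such a $K$ exists for every pair on a finite alphabet, for every pair with bounded $Z$, and for a Gaussian mean shift. Define
$$\varphi(\omega)\equiv\mathbb E_P\,e^{\mathrm i\omega Z},\qquad J(\omega)\equiv\frac{1-|\varphi(\omega)|^2}{\omega^2}. \tag{4}$$
If $Z'$ is an independent copy of $Z$, then $1-|\varphi(\omega)|^2=\mathbb E[1-\cos\omega(Z-Z')]$. Hence
$$V-C\omega^2\le J(\omega)\le\min\{V,\omega^{-2}\}. \tag{5}$$
Finally, let
$$\Theta_n(\epsilon,S)\equiv\sqrt{\frac{\log(1/\epsilon)}n}+\inf_{\omega>0}\left\{J(\omega)+\frac\omega S\log\frac{1+n\omega^2/S^2}{\epsilon}\right\}. \tag{6}$$

**Theorem 1.** *Assume (3). There are constants $c_0,c,C>0$, depending only on $K$, such that for all $n\ge1$, $S\ge1$ and $e^{-c_0n}\le\epsilon\le1/4$,*
$$D-C\,\Theta_n(\epsilon,S)\ \le\ -\frac1n\log\beta_n(\epsilon,S)\ \le\ D-c\,\Theta_n(\epsilon,S). \tag{7}$$

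### A. Interpretation and Discussion of Theorem 1

**1:** The first term of (6) is the rate in Lemma 2, and it is all that remains as $S\to\infty$. The other two terms describe a register with $S$ positions spaced $2\pi/\omega$ apart. The term $J(\omega)$ is the cost of rounding $Z$ to that grid. The last term is the cost of keeping the register from overflowing under $H_0$.

**2:** The memory term is arithmetic. A finer grid leaves less range, but special values of $\omega$ can make $J(\omega)$ much smaller than $\omega^{-2}$. On three or more letters, an arbitrarily small perturbation of $(P,Q)$ can change the power of $S$ at which this term decays. The constants in (7) are insensitive to such perturbations, so $J$ captures the whole effect.

**3:** The converse assumes no structure on the test. Non-uniform or time-varying quantizers, block processing and hierarchical counters can improve on the best fixed grid by at most a constant factor in the discrepancy. The same holds for transitions that use fresh randomness, because that randomness can be appended to $X_t$ without changing the law of $Z$.

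**4:** The converse has two main steps. Lemma 4 shows that a test with discrepancy $\Delta$ must track the log-likelihood ratio accurately over a range of order $\Delta^{-1}\log(n\Delta^2/\epsilon)$. Lemma 5 shows that accurate tracking takes order $\omega$ states per unit of range, for some $\omega$ with $J(\omega)\le C\Delta$.

**5:** The theorem gives the order of the discrepancy, not its leading constant. The model also provides the time index for free. The converse therefore applies to time-invariant machines, while our construction uses the clock to subtract a known drift.

## III. Practical Implications of Theorem 1

We first determine when the conclusion of Lemma 1 survives a memory restriction.

**Corollary 1.** *Let $\epsilon_n\le1/4$ and $\log(1/\epsilon_n)=o(n)$. Then $-\frac1n\log\beta_n(\epsilon_n,S_n)\to D$ if and only if $S_n/\log(n/\epsilon_n)\to\infty$.*

*Proof.* By (5), the choice $\omega=(S/\log(2n/\epsilon))^{1/3}$ bounds the infimum in (6) by $2(\log(2n/\epsilon)/S)^{2/3}$. This proves sufficiency.

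Conversely, if $\Theta_n\to0$, then (5) forces the nearly optimal $\omega$ to be at least $c$. Hence $\log[(1+c^2n/S_n^2)/\epsilon_n]=o(S_n)$. It follows that $S_n\to\infty$ and $\log(n/\epsilon_n)\le o(S_n)+2\log(S_n/c)=o(S_n)$. ∎

In analogy with the critical sample size of [1], we next find the *critical memory size* for a target discrepancy $\delta$. Put
$$\Omega(\delta)\equiv\inf\{\omega>0:J(\omega)\le\delta\},\qquad S^*(\delta)\equiv\frac{\Omega(\delta)}\delta\log\frac{n\delta^2}\epsilon . \tag{8}$$

**Corollary 2.** *In the setting of Theorem 1, let $\sqrt{\log(1/\epsilon)/n}\le\delta<V$. If $S\ge S^*(\delta)$, then $\Delta_n(\epsilon,S)\le C\delta$. If $S<S^*(\delta)/2$, then $\Delta_n(\epsilon,S)\ge c\delta$.*

*Proof.* Let $\ell=\log(n\delta^2/\epsilon)\ge1$. If $S\ge S^*(\delta)$, take $\omega=\Omega(\delta)$. Then $J(\omega)\le\delta$ and $\omega/S\le\delta/\ell$, so $\Theta_n\le4\delta$.

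For the second claim, suppose that $\Theta_n\le\delta$. Then for some $\omega\ge\Omega(\delta)$, the number $\nu=\delta S/\omega$ satisfies
$$\nu\ge\log\frac{n\omega^2}{S^2\epsilon}=\ell-2\log\nu\ge\ell-\nu .$$
Thus $S\ge S^*(\delta)/2$. ∎

It remains to evaluate $\Omega$. Call $Z$ *lattice* if it lies almost surely in an arithmetic progression, as it always does on a binary alphabet. In the rest of this section, constants may depend on $(P,Q)$.

**Corollary 3.** *As $\delta\to0$:*

*(a) $\Omega(\delta)\asymp1$ if and only if $Z$ is lattice.*

*(b) If $\limsup_{\omega\to\infty}|\varphi(\omega)|<1$, for instance if $Z$ has a density, then $\Omega(\delta)\asymp\delta^{-1/2}$.*

*(c) If $|\mathbb X|=k\ge3$, then $\Omega(\delta)=\delta^{-\frac{k-2}{2k-2}+o(1)}$ for Lebesgue-almost every $(P,Q)$.*

*Proof.* The function $J$ is continuous and $J(0+)=V>0$. So $\Omega$ stays bounded exactly when $J$ has a zero, that is, when $Z$ is lattice. In case (b), $Z$ is not lattice and $J(\omega)\asymp\omega^{-2}$ for large $\omega$.

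For (c), let $z_1,\dots,z_k$ be the values of $Z$, let $d=k-2$, and put $\alpha_j=(z_{j+2}-z_1)/(z_2-z_1)$ for $1\le j\le d$. Write $\langle\cdot\rangle$ for the sup-norm distance to the nearest integer point. With $t=\omega|z_2-z_1|/2\pi$,
$$J(\omega)\asymp\frac{\max\{\langle t\rangle,\langle t\alpha\rangle\}^2}{t^2}. \tag{9}$$
For $t\le1/2$ this is bounded below. For $t>1/2$ it is at least a constant times $\langle q\alpha\rangle^2/q^2$, where $q$ is the integer nearest to $t$. It has exactly that order when $t=q$.

For fixed $P$, the map $Q\mapsto(z_j-z_1)_{j\ge2}$ is a diffeomorphism onto $\mathbb R^{k-1}$. It therefore suffices to treat almost every $\alpha$. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $\langle q\alpha\rangle\ge q^{-1/d-o(1)}$. This gives the lower bound on $\Omega$.

By Dirichlet's theorem, for each $N$ some $q\le N$ has $\langle q\alpha\rangle\le N^{-1/d}$. The preceding estimate forces $q\ge N^{1-o(1)}$. So $J(\omega)\le N^{-2-2/d+o(1)}$ at some $\omega\le CN$, which gives the upper bound. ∎

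In each of these cases, $S^*(\delta)$ behaves as $\delta^{-\gamma}\log(n\delta^2/\epsilon)$ for an exponent $\gamma\in[1,3/2]$. Write $\ell_n=\log(1/\epsilon_n)$. By Corollary 2, the rate $O(\sqrt{\ell_n/n})$ of Lemma 2 requires, and is attained with, order
$$\ell_n\,(n/\ell_n)^{\gamma/2}$$
states. Table I lists the exponents.

| Pair $(P,Q)$ | $\gamma$ | States for discrepancy $O(n^{-1/2})$ at fixed $\epsilon$ |
|---|---|---|
| Lattice $Z$, including all coins | $1$ | $n^{1/2}$ |
| Almost every pair, $3$ letters | $5/4$ | $n^{5/8}$ |
| Almost every pair, $4$ letters | $4/3$ | $n^{2/3}$ |
| Almost every pair, $k$ letters | $\frac32-\frac1{2(k-1)}$ | $n^{\frac34-\frac1{4(k-1)}}$ |
| Gaussian mean shift | $3/2$ | $n^{3/4}$ |

*Table I. Critical memory size. The first and last rows hold up to constant factors. The other rows hold up to $o(1)$ in the exponent.*

For a concrete comparison, let $Q$ be uniform on three letters. If $P\propto(1,2,4)$, the entry in the last column is $n^{1/2}$. If $P\propto(1,2,2^{\sqrt2})$, then $\alpha=\sqrt2$ and $\langle q\alpha\rangle\ge c/q$. The proof above then gives $n^{5/8}$ up to constant factors.

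## IV. Proof of Theorem 1

Write $\Theta=\Theta_n(\epsilon,S)$, $Z_i=Z(X_i)$ and $W_t=\sum_{i\le t}(Z_i-D)$. Condition (3) bounds each moment of $Z$ in terms of $K$. In particular $D\le C$ and $V\le C$, and letting $\omega\to0$ in (6) gives $\Theta\le C$. Condition (3) also gives
$$\log\mathbb E_P\,e^{\theta(Z-D)}\le C\theta^2\qquad(|\theta|\le c). \tag{10}$$

We use Nagaev's non-uniform Berry–Esseen bound [18, Ch. V]. For an absolute constant $A_0$, all $t\ge1$ and all real $x$,
$$\big|P^t(W_t\le x\sqrt{Vt})-\Phi(x)\big|\le\frac{A_0\,\mathbb E_P|Z-D|^3}{V^{3/2}\sqrt t\,(1+|x|)^3}. \tag{11}$$
It implies that, for all real $y$,
$$P^t\big(|W_t-y|\le\tfrac12\big)\le\frac C{\sqrt t}\Big(1+\frac{|y|}{\sqrt t}\Big)^{-3}. \tag{12}$$

### A. Lower Bound Analysis

Let $A\ge2K+1$ be a large constant, depending only on $K$ and fixed below. Put $\delta=A\Theta$. If $\delta>1$, the test that always accepts has discrepancy $D\le CA\Theta$, and we are done. So assume $\delta\le1$. Note that $n\delta^2\ge\log(1/\epsilon)\ge1$.

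Choose $\omega$ for which the expression in braces in (6) is at most $\Theta$. Since $J(\omega)\le1/A\le V/2$, (5) gives $\omega\ge c$. Hence $\eta\equiv2\pi/\omega\le C$. None of the constants below depends on $A$.

*Rounding.* Write $\varphi(\omega)=|\varphi(\omega)|e^{\mathrm i\omega z_0}$. Let $\hat Z=Z+r$ be the point of $z_0+\eta\mathbb Z$ nearest to $Z$. Then $|\omega r|\le\pi$ and $\mathbb E_P\cos\omega r=|\varphi(\omega)|$. Since $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$,
$$\mathbb E_P\,r^2\le\frac{\pi^2}{2}J(\omega)\le5\Theta .$$

*The test.* Let $\Sigma_t=\sum_{i\le t}(\mathbb E_P\hat Z-\delta-\hat Z_i)$. Because $\hat Z\in z_0+\eta\mathbb Z$, the integer $\lfloor\Sigma_t/\eta\rfloor-\lfloor\Sigma_{t-1}/\eta\rfloor$ depends only on $t$ and $X_t$. Starting from $M_0=0$, let
$$M_t=\max\big\{0,\ M_{t-1}+\lfloor\Sigma_t/\eta\rfloor-\lfloor\Sigma_{t-1}/\eta\rfloor\big\}.$$
Then $\eta M_t$ differs from $\max_{s\le t}(\Sigma_t-\Sigma_s)$ by at most $\eta$. Given $x>0$, the test enters an absorbing rejection state when $M_t\ge\lceil x/\eta\rceil+1$, and accepts if this never happens. It uses at most $x/\eta+3$ states.

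*Type I error.* Since $|r|\le C$, the bound (10) also holds for $\hat Z-\mathbb E_P\hat Z$. So for $\theta=c_*\delta$ with a small constant $c_*$, both $e^{\theta\Sigma_t}$ and $e^{-\theta\Sigma_t-2\theta\delta t}$ are supermartingales under $P$.

Rejection implies $\Sigma_t-\Sigma_s\ge x$ for some $s\le t\le n$. Let $s_0$ be the largest multiple of $\lceil\delta^{-2}\rceil$ not exceeding $s$. Then $\Sigma_t-\Sigma_{s_0}\ge x/2$ or $\Sigma_{s_0}-\Sigma_s\ge x/2$. Apply the maximal inequality to the two supermartingales, and sum over the at most $1+n\delta^2$ values of $s_0$. This gives
$$P^n(\mathcal A^c)\le C_*\,n\delta^2e^{-\theta x/2} \tag{13}$$
for a constant $C_*\ge1$. We take $x=\frac2\theta\log(C_*n\delta^2/\epsilon)$, so that the Type I error is at most $\epsilon$.

*Number of states.* Let $\nu=\delta S/\omega$. The choice of $\omega$ gives $\nu\ge A\log[(1+n\omega^2/S^2)/\epsilon]\ge A$. Therefore
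$$\frac x\eta=\frac S{\pi c_*\nu}\left[\log\frac{n\omega^2}{S^2\epsilon}+\log(C_*\nu^2)\right]\le\frac S{\pi c_*}\left[\frac1A+\frac{\log(C_*\nu^2)}\nu\right].$$
Also $S=\nu\omega/\delta\ge cA$. Fix $A$ so large that $x/\eta\le S/2$ and $S\ge6$. The test then has at most $S$ states.

*Type II error.* Acceptance implies $\Sigma_n\le x+2\eta$, that is,
$$\sum_{i\le n}\hat Z_i\ge n(D+\mathbb E_Pr-\delta)-x-2\eta .$$
Moreover, $\mathbb E_Qe^{\hat Z}=\mathbb E_Pe^r\le\exp(\mathbb E_Pr+C\,\mathbb E_Pr^2)$. Markov's inequality gives
$$\log Q^n(\mathcal A)\le-nD+n\delta+Cn\Theta+x+2\eta .$$
Since $n\delta^2\ge\log(1/\epsilon)\ge1$, we have $x+2\eta\le Cn\delta$. This proves the first inequality in (7).

### B. Upper Bound Analysis

Fix an $S$-state test with acceptance region $\mathcal A$ and Type I error at most $\epsilon$. Put $\Delta=D+\frac1n\log Q^n(\mathcal A)$. We must show that $\Theta\le C\Delta$. The first term of $\Theta$ is handled by a standard estimate that does not involve memory.

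**Lemma 3.** *If $c_0$ is small enough, then $\Delta\ge c\sqrt{\log(1/\epsilon)/n}$.*

*Proof.* Split the samples into $j=\lfloor\log_4(1/\epsilon)\rfloor\ge1$ groups of nearly equal size. For small $c_0$ the groups are large. By (11), the centered sum over each group is then at most $-c\sqrt{n/j}$ with probability at least $0.4$. Hence $P^n(W_n\le-c\sqrt{nj})\ge0.4^j\ge1.6\,\epsilon$, and
$$Q^n(\mathcal A)=\mathbb E_P\big[e^{-nD-W_n}\mathbf 1_{\mathcal A}\big]\ge0.6\,\epsilon\,e^{-nD+c\sqrt{nj}} .$$
So $\Delta\ge c\sqrt{j/n}-\log(2/\epsilon)/n$. For small $c_0$, the second term is at most half the first. ∎

We now assign a real value to each state. Let $e^{y_t(m)}$ be the probability of acceptance when the test is placed in state $m$ at time $t$ and the remaining samples are drawn from $Q$. Thus $y_0(M_0)=-n(D-\Delta)$, and $y_n(m)=0$ for accepting states.

Suppose $y_t(m)>-\infty$. Start the test in state $m$ at time $t$, and feed it samples from $P$, renumbered $X_1,X_2,\dots$. Let $m_i$ be the state after $i$ of these samples, and put
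$$R_i=\exp\big(y_{t+i}(m_i)-y_t(m)-Z_1-\dots-Z_i\big). \tag{14}$$
This is the density, with respect to $P^i$, of the law of these $i$ samples under $Q$ conditioned on acceptance. So $(R_i)$ is a nonnegative $P$-martingale with $R_0=1$.

Given a block length $T\le n-t$, call $m$ *accurate at time $t$* if $\mathbb E_P|R_T-1|\le1/4$. Starting from an accurate state, the value of the current state is likely to follow the log-likelihood ratio for $T$ steps.

**Lemma 4.** *There are constants $c_1>0$ and $C_1\ge2$ with the following property. Let $T\ge C_1$ be an integer with $C_1T^2\le n$ and $\Delta\le c_1/T$. Then at some time $t\le n-T$ there are at least*
$$c\,\sqrt T\,\log\frac n{\epsilon T^2}$$
*accurate states whose values $y_t(m)$ are pairwise at least $\sqrt T$ apart.*

*Proof.* **Step 1: a potential.** Let $\tilde P=P^n(\cdot\mid\mathcal A)$. Under $\tilde P$ the variable $y_t(M_t)$ is finite, by mutual absolute continuity. Order the states by $y_t$, and assign them consecutive subintervals of $[0,1]$ of lengths $\tilde P(M_t=m)$. Let $m_t(v)$ be the state assigned to the point $v$.

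For a parameter $\mu>0$ chosen later, define
$$w(v)=\frac1{v+\mu},\qquad L=\int_0^1w(v)\,dv=\log\Big(1+\frac1\mu\Big),\qquad\Psi_t=\int_0^1w(v)\,y_t(m_t(v))\,dv .$$
Then $\Psi_n-\Psi_0=nL(D-\Delta)$. Since $w$ is decreasing, the rearrangement inequality gives
$$\Psi_t\le\mathbb E[w(U)Y] \tag{15}$$
for every coupling of a uniform variable $U$ on $[0,1]$ with a variable $Y$ that has the $\tilde P$-law of $y_t(M_t)$.

**Step 2: the mean increment.** Divide time into $n'=\lfloor n/T\rfloor$ blocks of length $T$ and possibly one shorter final block. Consider a full block starting at time $t$, and a state $m$ with $\tilde P(M_t=m)>0$. Let $\tilde P_m$ and $\tilde Q_m$ be the laws of the samples in the block, under $P$ and $Q$ respectively, given $M_t=m$ and acceptance. Put
$$a_t(m)=D(\tilde P_m\|P^T),\qquad b_t(m)=D(\tilde P_m\|\tilde Q_m),$$
and make the same definitions for the short block. Acceptance depends on the past only through the current state. The chain rule therefore gives
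$$\sum_{\text{blocks}}\mathbb E_{\tilde P}\,a_t(M_t)=D(\tilde P\|P^n)=-\log P^n(\mathcal A)\le2\epsilon . \tag{16}$$

By (11), if $C_1$ is large there is a constant $p>0$ such that each of the events $W_T\ge\sqrt T+1$ and $W_T\le-\sqrt T-1$ has $P^T$-probability at least $p$. Set $\chi=(p/10)^2$. Call $m$ *good* if $a_t(m)+b_t(m)\le\chi$, and *bad* otherwise.

Let $Y'$ be the value of the state at the end of the block, starting from $m$ with samples drawn from $\tilde P_m$. By (14),
$$Y'-y_t(m)-TD=W_T+\log R_T .$$
Since $R_T=d\tilde Q_m/dP^T$, the $\tilde P_m$-mean of $\log R_T$ is $a_t(m)-b_t(m)$. By (10) and the variational formula for relative entropy, the $\tilde P_m$-mean of $W_T$ is at most $C\theta T+a_t(m)/\theta$ for $0<\theta\le c$. Choose $\theta$ so that $C\theta T=\chi/4$. For bad states, use $-b_t(m)\le a_t(m)-\chi$. We obtain
$$\mathbb EY'-y_t(m)\le TD+\frac\chi4+CT\,a_t(m)-\chi\,\mathbf 1\{m\text{ is bad}\}. \tag{17}$$
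For the short block, of length $T'$, the same bound holds with $T'D$ in place of $TD$ and without the last term.

**Step 3: good states spread.** Let $m$ be good. Pinsker's inequality gives
$$\mathbb E_P|R_T-1|\le\sqrt{2a_t(m)}+\sqrt{2b_t(m)}\le2\sqrt\chi\le1/4,$$
so $m$ is accurate. Also $P^T(|\log R_T|>1)\le P^T(|R_T-1|>1/2)\le4\sqrt\chi$, and $\tilde P_m$ is within $\sqrt\chi$ of $P^T$ in total variation. Hence each of the events
$$Y'-y_t(m)-TD\ge\sqrt T,\qquad Y'-y_t(m)-TD\le-\sqrt T$$
has probability at least $p-5\sqrt\chi=p/2$.

Now let $Y'$ and $Y''$ come from independent runs started at two good states, possibly equal, whose values differ by at most $\sqrt T$. Then
$$\mathbb E(Y'-Y'')_+\ge\frac{p^2}4\sqrt T. \tag{18}$$

**Step 4: spreading lowers the potential.** Call a window $[j\sqrt T,(j+1)\sqrt T)$, $j\in\mathbb Z$, *occupied* if it contains the value of a good state. Let $N$ be the largest number of occupied windows at the start of any full block.

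For an occupied window, let $\mathcal V$ be the set of $v$ for which $m_t(v)$ is good and has its value in that window. Put $\lambda=\int_{\mathcal V}w$. Split $\mathcal V$ at a Lebesgue median $v_0$ into a lower half $\mathcal V^-$ and an upper half $\mathcal V^+$. Pair the halves by a measure-preserving bijection $v\mapsto v^*$. Do this in every occupied window.

We build a coupling for (15) at time $t+T$. Let $Y'_v$ denote the end value of a run from $m_t(v)$, as in Step 2. Draw $U$ uniformly and set $Y=Y'_U$.

- If $U$ is unpaired, set $U'=U$.
- If $U$ belongs to a pair $\{v,v^*\}$, generate $Y'_v$ and $Y'_{v^*}$ independently. Let $U'$ be the partner of $U$ if $Y'_v>Y'_{v^*}$, and let $U'=U$ otherwise.

The variable $Y$ has the $\tilde P$-law of $y_{t+T}(M_{t+T})$. The decision to swap does not depend on which member of the pair $U$ is, so $U'$ is uniform. Thus $\Psi_{t+T}\le\mathbb E[w(U')Y]$.

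By (18), each occupied window contributes to $\mathbb E[w(U)Y]-\mathbb E[w(U')Y]$ the amount
$$\int_{\mathcal V^-}\big(w(v)-w(v^*)\big)\,\mathbb E(Y'_v-Y'_{v^*})_+\,dv\ \ge\ c\sqrt T\int_{\mathcal V}|w(v)-w(v_0)|\,dv .$$
Substitute $s=\log\frac{v+\mu}{v_0+\mu}$. The last integral becomes the integral of $|1-e^s|$ over a set of measure $\lambda$. At least half of that set has $|s|\ge\lambda/4$, so the integral is at least $\frac\lambda2(1-e^{-\lambda/4})$. If $C_1$ is large, the contribution of the window is therefore at least
$$c\sqrt T\,\min\{\lambda^2,\lambda\}\ \ge\ \chi\lambda-\frac C{\sqrt T}.$$

Now bound $\mathbb E[w(U)Y]$ by integrating (17) against $w$, and use $w\le1/\mu$ for the term containing $a_t$. Bad states lose $\chi$ per unit of weight in (17). Good states lose $\chi$ per unit of weight through the swaps, up to $C/\sqrt T$ for each occupied window. Hence
$$\Psi_{t+T}-\Psi_t\le L\Big(TD-\frac{3\chi}4\Big)+\frac{CN}{\sqrt T}+\frac{CT}\mu\,\mathbb E_{\tilde P}\,a_t(M_t).$$

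**Step 5: summation.** For the short block we make no swaps, and its increment is at most $L(T'D+\chi/4)+\frac{CT}\mu\mathbb E_{\tilde P}a_t(M_t)$. Sum over all blocks, apply (16), and divide by $n'\ge n/(2T)$. This gives
$$\frac\chi2L\le2T\Delta L+\frac{CN}{\sqrt T}+\frac{C_2T^2\epsilon}{n\mu},$$
with constants that do not depend on $\mu$.

Take $c_1=\chi/16$ and $\mu=8C_2T^2\epsilon/(\chi n)$. If $C_1$ is large, then $L\ge\frac12\log\frac n{\epsilon T^2}\ge1$. The first and last terms on the right are then each at most $\chi L/8$, so $N\ge c\sqrt TL$.

At least half of the $N$ occupied windows have indices $j$ of the same parity. Choosing one good state from each of these windows proves the lemma. ∎

The next lemma is where arithmetic enters. If a process stays close to the random walk $\sum_iZ_i$, with little added drift, and takes few values, then $Z$ must be close to a lattice variable.

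**Lemma 5.** *Let $T\ge2$. Let $Y_0$ be uniform on $N$ points that are pairwise at least $\sqrt T$ apart, and let $X_1,\dots,X_T$ be i.i.d. with law $P$ and independent of $Y_0$. Let $B_i$ be a measurable function of $(Y_0,X_1^i)$, with $B_0=0$ and $|B_i|\le1$. Assume that the increments $d_i=B_i-B_{i-1}$ satisfy*
$$\sum_{i\le T}\mathbb Ed_i^2\le8,\qquad\sum_{i\le T}\mathbb E\big|\mathbb E[d_i\mid Y_0,X_1^{i-1}]\big|\le3 .$$
*Put $Y_i=Y_0+Z_1+\dots+Z_i+B_i$. Suppose that, for each $i\le T$, some set of at most $S$ points contains $Y_i$ with probability at least $1/2$. Then there is an $\omega$ with*
$$0<\omega\le\frac{CS}{N\sqrt T}\qquad\text{and}\qquad J(\omega)\le\frac CT .$$

*Proof.* Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and let $(\tau_xh)(y)=h(y-Z(x))$.

**Step 1: an energy estimate.** Let $\bar Y_i=Y_0+Z_1+\dots+Z_i+\xi$, where $\xi$ is independent and uniform on $[-\frac12,\frac12]$. Let $F_i$ and $G_i$ be the distribution functions of $Y_i$ and $\bar Y_i$, and put $H_i=F_i-G_i$.

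Sum (12) over the separated values of $Y_0$. This shows that, for $T/2\le i\le T$, the density of $\bar Y_i$ is at most
$$\rho\equiv\frac{C_3}{N\sqrt T}$$
for a constant $C_3$. Since $|Y_i-\bar Y_i|\le3/2$, we have $\sup|H_i|\le3\rho/2$ and $\int|H_i|\le3/2$. So $\|H_i\|^2\le3\rho$.

Fix $i$ with $T/2\le i<T$. Write $d_{i+1}=d(X_{i+1})$, where for each $x$ the variable $d(x)$ is a function of $(Y_0,X_1^i)$. Let $F^x$ be the distribution function of $Y_i+d(x)$, and put $H^x=F^x-G_i$. Then $H_{i+1}=\int\tau_xH^x\,P(dx)$, and consequently
$$\|H_{i+1}\|^2=\int\|H^x\|^2P(dx)-\tfrac12\mathcal D_i,\qquad\mathcal D_i\equiv\iint\|\tau_xH^x-\tau_{x'}H^{x'}\|^2\,P(dx)P(dx').$$

To bound $\|H^x\|^2$, let $g(y)=\mathbb E|y-\bar Y_i|$. Then $g'=2G_i-1$ and $g''\le2\rho$. For any integrable $Y$ with distribution function $F$,
$$\|F-G_i\|^2=\mathbb Eg(Y)-\int F(1-F)-\int G_i(1-G_i),$$
because $\mathbb Eg(Y)=\int[F(1-G_i)+G_i(1-F)]$. Furthermore, for every uniform variable $U$ on $[0,1]$,
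$$\int F(1-F)=\int_0^1(2v-1)F^{-1}(v)\,dv\ \ge\ \mathbb E[(2U-1)Y],$$
with equality if $Y=F^{-1}(U)$.

Using independent auxiliary randomness, take a uniform $U$ with $Y_i=F_i^{-1}(U)$. Then $F_i(Y_i-)\le U\le F_i(Y_i)$, so $|G_i(Y_i)-U|\le3\rho/2$. Apply the last two displays to $Y_i$ and to $Y_i+d(x)$, and expand $g$ to second order:
$$\|H^x\|^2\le\|H_i\|^2+2\,\mathbb E\big[(G_i(Y_i)-U)\,d(x)\big]+\rho\,\mathbb E\,d(x)^2 .$$
Integrating over $x$ gives
$$\tfrac12\mathcal D_i\le\|H_i\|^2-\|H_{i+1}\|^2+3\rho\,\mathbb E\big|\mathbb E[d_{i+1}\mid Y_0,X_1^i]\big|+\rho\,\mathbb Ed_{i+1}^2 .$$
The right side sums to at most $20\rho$ over $T/2\le i<T$. We can therefore fix an index $i$ in this range such that
$$\mathcal D_i\le\frac{C\rho}T\qquad\text{and}\qquad\mathbb Ed_{i+1}^2\le\frac CT .$$

**Step 2: a nearly periodic function.** The bound on $\mathcal D_i$ controls vertical distances between graphs, whereas the bound on $d_{i+1}$ controls horizontal distances. To use both, we shear the graphs.

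Let $\kappa=1/(2\rho)$ and $\Lambda_0(y)=y-\kappa G_i(y)$. The function $\Lambda_0$ is continuous and has slope at least $1/2$. Define
$$\Lambda(y)=y+\kappa H_i(y)=\Lambda_0(y)+\kappa F_i(y),\qquad\Lambda^x(y)=y+\kappa H^x(y)=\Lambda_0(y)+\kappa F^x(y).$$
These functions are right-continuous and increase at rate at least $1/2$. Their generalized inverses, such as $\Lambda^{-1}(z)=\inf\{y:\Lambda(y)\ge z\}$, are nondecreasing and $2$-Lipschitz. Put
$$u(z)=z-\Lambda^{-1}(z),\qquad u^x(z)=z-(\Lambda^x)^{-1}(z).$$

Let $\Lambda_1,\Lambda_2$ be any two right-continuous functions that increase at rate at least $1/2$. Since $\Lambda_j^{-1}(z)\le y$ is equivalent to $z\le\Lambda_j(y)$, Tonelli's theorem gives
$$\|\Lambda_1^{-1}-\Lambda_2^{-1}\|^2=2\iint_{y<y'}\Big[\big(\Lambda_1(y)-\Lambda_2(y')\big)_++\big(\Lambda_2(y)-\Lambda_1(y')\big)_+\Big]dy\,dy' . \tag{19}$$

We use (19) twice. First, for $y<y'$,
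$$\Lambda(y)-\Lambda^x(y')\le\kappa\big(F_i(y)-F^x(y')\big)\le\kappa\,\mathbb P\big(Y_i\le y,\ Y_i+d(x)>y'\big),$$
and symmetrically with $\Lambda$ and $\Lambda^x$ exchanged. Hence
$$\|u-u^x\|^2\le\kappa\,\mathbb E\,d(x)^2. \tag{20}$$

Second, inserting $\Lambda_j(y')\ge\Lambda_j(y)+(y'-y)/2$ into (19) gives $\|\Lambda_1^{-1}-\Lambda_2^{-1}\|^2\le2\|\Lambda_1-\Lambda_2\|^2$. Comparing $\Lambda$ with the identity shows that $u\in L^2$. The passage from $H^x$ to $u^x$ commutes with translations, so we also get
$$\|\tau_xu^x-\tau_{x'}u^{x'}\|^2\le2\kappa^2\|\tau_xH^x-\tau_{x'}H^{x'}\|^2. \tag{21}$$

Let $\hat u$ be the unitary Fourier transform of $u$. By Plancherel's theorem, the triangle inequality, (20) and (21),
$$2\int J(\omega)\,\omega^2|\hat u(\omega)|^2d\omega=\iint\|\tau_xu-\tau_{x'}u\|^2P(dx)P(dx')\le6\kappa\,\mathbb Ed_{i+1}^2+6\kappa^2\mathcal D_i\le\frac{C\kappa}T. \tag{22}$$

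**Step 3: few values force a low frequency.** The function $u$ is $1$-Lipschitz. It can be written as
$$u(z)=\big[z-\Lambda_0(\Lambda^{-1}(z))\big]-\kappa\,G_i(\Lambda^{-1}(z)).$$
With $y=\Lambda^{-1}(z)$, the bracket lies in $[\kappa F_i(y-),\kappa F_i(y)]$, and it increases with $z$ while $y$ stays constant. So $u$ is a difference of two nondecreasing functions with values in $[0,\kappa]$. It follows that
$$\int\omega^2|\hat u(\omega)|^2d\omega=\|u'\|^2\le\int|u'|\le2\kappa .$$

An atom of $Y_i$ of mass $q$ produces a jump of $\Lambda$, and hence an interval of length $\kappa q$ on which $u'=1$. By hypothesis, some collection of at most $S$ of these disjoint intervals has total length at least $\kappa/2$. With $h=\kappa/(4S)$, we thus have $u(z+h)-u(z)=h$ on a set of measure at least $\kappa/4$. Therefore
$$\frac\kappa4\le\frac{\|u(\cdot+h)-u\|^2}{h^2}=\int\frac{4\sin^2(\omega h/2)}{\omega^2h^2}\,\omega^2|\hat u(\omega)|^2d\omega\le\int_{|\omega|\le8/h}\omega^2|\hat u(\omega)|^2d\omega+\frac\kappa8 .$$

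So the measure $\omega^2|\hat u(\omega)|^2d\omega$ gives mass at least $\kappa/8$ to $[-8/h,8/h]$. Since $J$ is even and nonnegative, (22) shows that $J(\omega)\le C/T$ for some $0<\omega\le8/h$. Finally, $8/h=64S\rho=CS/(N\sqrt T)$. ∎

*Completion of the proof.* Put $T=\lfloor c_2/\Delta\rfloor$. By Lemma 3, a small enough constant $c_2\le c_1$ ensures $C_1T^2\le n$. If $T<C_1$, then $\Delta\ge c$, and $\Theta\le C\Delta$ follows from $\Theta\le C$.

Otherwise, let $\ell=\log(n/(\epsilon T^2))\ge1$. Lemma 4 provides a time $t$ and $N\ge c\sqrt T\ell$ accurate states with separated values. Start the test at time $t$ from one of these states, chosen uniformly, and feed it samples from $P$. Let $Y_0$ be the value of the starting state, which determines that state. With $R_i$ as in (14), define
$$\sigma=\min\{i\le T:|R_i-1|>1/2\},\qquad B_i=\log R_{\min\{i,\sigma-1\}},$$
where $\sigma=\infty$ if the set is empty. We check the hypotheses of Lemma 5.

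Each $B_i$ is a function of $(Y_0,X_1^i)$, and $|B_i|\le\log2$. By accuracy and Doob's inequality, $\mathbb P(\sigma\le T)\le1/2$. On the event $\sigma=\infty$ we have $Y_i=y_{t+i}(m_i)$, which takes at most $S$ values.

For the increments, consider the martingale differences $\zeta_i=(R_i/R_{i-1}-1)\mathbf 1\{i\le\sigma\}$. Then
$$d_i=\zeta_i-\zeta_i\mathbf 1\{i=\sigma\}-g_i,\qquad g_i\equiv e^{d_i}-1-d_i .$$
Since $|d_i|\le\log3$, we have $g_i\ge d_i^2/4$. On $\{\sigma\le T\}$ we have $|\zeta_\sigma|\le2|R_\sigma-1|+1$. Optional stopping for the submartingale $|R_i-1|$ gives
$$\sum_i\mathbb E\big[|\zeta_i|\mathbf 1\{i=\sigma\}\big]\le2\cdot\tfrac14+\tfrac12=1 .$$
Summing the identity for $d_i$ and taking expectations yields $\sum_i\mathbb Eg_i\le1+\log2\le2$. Hence
$$\sum_i\mathbb Ed_i^2\le8,\qquad\sum_i\mathbb E\big|\mathbb E[d_i\mid Y_0,X_1^{i-1}]\big|\le3 .$$

Lemma 5 now gives an $\omega>0$ with
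$$J(\omega)\le\frac CT\qquad\text{and}\qquad\frac\omega S\le\frac C{N\sqrt T}\le\frac C{T\ell}.$$
Because $n\ge T^2$, the second inequality implies $\log[(1+n\omega^2/S^2)/\epsilon]\le\ell+C\le C\ell$. The expression in braces in (6) is therefore at most $C/T\le C\Delta$. Together with Lemma 3, this gives $\Theta\le C\Delta$. The test was arbitrary, so the second inequality in (7) follows. ∎
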